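\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\G}{\mathcal G}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Lc}{\mathcal L}
\newcommand{\J}{\mathcal J}

\begin{document}

\title{\bf Graphical Lasso and Thresholding:\\ Hardness of Equivalence Beyond Acyclic Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fattahi and Sojoudi gave sufficient conditions for the Graphical Lasso (GL) to select the same graph as thresholding the sample covariance matrix. This paper asks how far those conditions can be improved toward an exact and efficient test. For acyclic graphs, equivalence can be decided in polynomial time. It is shown that for graphs of treewidth two the problem is already NP-hard. This holds even if the maximum degree is 16, the covariances come from a fixed finite set, and the correlation matrix is arbitrarily close to the identity. With larger constants for the degree and the treewidth, hardness persists for unit variances. It is also NP-hard to decide whether the sufficient conditions themselves hold for some regularization coefficient between two consecutive thresholds. The proofs show that the GL can evaluate arithmetic formulas with repeated squaring while all but one of the entries of its solution keep their signs. As a consequence, one edge can enter and leave the solution $2^{\Omega(\sqrt d)}$ times in dimension $d$, while the remaining edges and the thresholded graph stay fixed.
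\end{abstract}

\section{Introduction}

The Graphical Lasso (GL) estimates a sparse inverse covariance matrix by solving a convex program with one tuning parameter~\cite{FHT}. Keeping the largest entries of the sample covariance matrix is much cheaper, and it often produces the same graph. At a common threshold, the two graphs always have the same connected components~\cite{MH,WFS}. Sojoudi~\cite{Soj} found conditions under which they have the same edges, but these involve the solution of the GL.

Fattahi and Sojoudi~\cite{FS} call the two methods equivalent if some regularization coefficient makes the GL return the thresholded graph. They obtained sufficient conditions that involve only the data and the coefficient, and made them explicit for acyclic graphs. Later work treated chordal graphs~\cite{FZS} and built a fast solver on the equivalence~\cite{ZFS}. All three papers point out that the general conditions are difficult to check. The natural goal of this line of work is a criterion that is necessary, sufficient and efficiently verifiable, at least for sparse graphs with weak correlations.

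We show that such a criterion exists for treewidth one and, unless $\mathrm P=\mathrm{NP}$, does not exist for treewidth two. The positive statement follows quickly from the formulas of~\cite{FS}. Our contribution is the negative statement and the construction behind it. We know of no earlier hardness result for the equivalence problem.

The closest lower bounds concern the ordinary Lasso. Mairal and Yu~\cite{MY} constructed Lasso paths with exponentially many pieces, and Sharma~\cite{Sha} uses a polynomial-bit version of those paths to study the hardness of tuning by validation. Such paths pass through exponentially many sign patterns. They have to, because each sign pattern of the Lasso occupies a single interval~\cite{MY}. Our instances have bounded condition number, and those of treewidth two have at most \emph{two} sign patterns on the relevant part of the path. Their hardness comes from the nonlinearity of the log-determinant.

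Several ideas are borrowed. Encoding satisfiability in one real variable through Chebyshev polynomials is due to Perrucci and Sabia~\cite{PS}, following Plaisted~\cite{Pla}. Tarasov and Vyalyi~\cite{TV} simulated arithmetic circuits by general semidefinite programs. Computing with numbers so small that only the leading Taylor terms matter is a known device~\cite{MS}. The difficulty here is that the GL offers no constraints to design: every variable influences every other, and all edge weights move together with the regularization coefficient.

Section~\ref{sec:form} states the problem and Section~\ref{sec:main} contains the results. Section~\ref{sec:case} works out an example, and Section~\ref{sec:con} concludes. The longer proofs are collected in the Appendix.

\medskip
\noindent{\bf Notations:} The symbols $\|X\|_1$, $\|X\|_2$ and $\|X\|_F$ stand for the largest absolute column sum, the spectral norm and the Frobenius norm. For a symmetric matrix $X$, the graph $\supp(X)$ has an edge $ij$ whenever $i\ne j$ and $X_{ij}\neq0$. We write $X_e=X_{ij}$ for $e=ij$.

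\begin{definition}\label{def:comp}
Assign a value $z_e$ to each edge of a graph $\Hc$. The {\bf completion} of these values is the positive-definite matrix $W$ with unit diagonal such that $W_e=z_e$ on $\Hc$ and $\supp(W^{-1})\subseteq\Hc$.
\end{definition}

If the values have any positive-definite extension with unit diagonal, then the completion exists, is unique, and maximizes the determinant among such extensions~\cite{GJSW}.

\section{Problem Formulation}\label{sec:form}

Let $\Sigma\succ0$ be a $d\times d$ matrix with diagonal part $D$. For $\lambda>0$, let $S(\lambda)$ be the unique solution of
\[
\min_{S\succ0}\ -\log\det S+\mathrm{trace}(\Sigma S)+\lambda\sum_{i\ne j}|S_{ij}|.
\]
By~\cite[Lemma 6]{FS}, a matrix $S\succ0$ equals $S(\lambda)$ if and only if $S^{-1}$ has diagonal part $D$ and, for $i\ne j$,
\begin{equation}\label{kkt}
(S^{-1})_{ij}=\Sigma_{ij}+\lambda\,\sign(S_{ij})\ \text{ if }S_{ij}\ne0,
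\qquad
|(S^{-1})_{ij}-\Sigma_{ij}|\le\lambda\ \text{ if }S_{ij}=0 .
\end{equation}
Let $\sigma_1\ge\sigma_2\ge\cdots$ be the magnitudes of the entries of $\Sigma$ above the diagonal. An \emph{instance} is a pair $(\Sigma,k)$ with $\Sigma$ rational and $\sigma_k>\sigma_{k+1}$. Thresholding returns the graph $\supp(\Sigma_k)$ formed by the $k$ pairs of largest magnitude.

\begin{definition}
The {\bf agreement set} of an instance is
\[
\Lc=\{\lambda>0:\ \supp(S(\lambda))=\supp(\Sigma_k)\}.
\]
The problem \textsc{Equivalence} asks whether $\Lc$ is nonempty.
\end{definition}

This is the notion of equivalence in~\cite[Definition 4]{FS}. Let $\tilde\Sigma^{\rm res}$ be the matrix with zero diagonal and off-diagonal entries $\sign(\Sigma_{ij})\max\{|\Sigma_{ij}|-\lambda,0\}/\sqrt{\Sigma_{ii}\Sigma_{jj}}$. Theorem~1 of~\cite{FS} shows that a number $\lambda\in(\sigma_{k+1},\sigma_k)$ lies in $\Lc$ under three conditions:
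\begin{itemize}
\item {\bf Condition 1-i:} The values of $\tilde\Sigma^{\rm res}$ on $\supp(\Sigma_k)$ have a completion $W$.
\item {\bf Condition 1-ii} (sign-consistency){\bf:} $W_e\,(W^{-1})_e<0$ for every edge $e$ of $\supp(\Sigma_k)$.
\item {\bf Condition 1-iii:} $\beta\le(\lambda-|\Sigma_{ij}|)/\sqrt{\Sigma_{ii}\Sigma_{jj}}$ for every non-edge $ij$.
\end{itemize}
Here $\beta$ is the supremum of the magnitudes of non-edge entries, over all completions on $\supp(\Sigma_k)$ whose edge values have magnitude at most $\max_e|\tilde\Sigma^{\rm res}_e|$.

\section{Main Results}\label{sec:main}

\subsection{Exact Test of Equivalence: Acyclic Sparsity Graphs}

Suppose that $\supp(\Sigma_k)$ is acyclic. If $i$ and $j$ are joined by a path, define
\[
p_{ij}(\lambda)=\prod_{e}\big(\Sigma_e-\lambda\,\sign(\Sigma_e)\big)\Big/\prod_{l}\Sigma_{ll},
\]
where $e$ runs over the edges of the path and $l$ over its interior vertices. Otherwise, set $p_{ij}=0$. The next statement is essentially contained in the proofs of~\cite[Theorems 2 and 3]{FS}.

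\begin{theorem}\label{thm:forest}
If $\supp(\Sigma_k)$ is acyclic, then $\Lc$ consists of those $\lambda\in(0,\sigma_k)$ for which $|p_{ij}(\lambda)-\Sigma_{ij}|\le\lambda$ on every non-edge $ij$. Hence $\Lc$ has $O(d^3)$ connected components, and \textsc{Equivalence} can be decided in polynomial time.
\end{theorem}

\begin{proof}
On a forest, any edge values in $(-1,1)$ have a completion. Its entries are the products of the values along paths, and its inverse has the entry $-z_e/(1-z_e^2)$ on the edge $e$~\cite[proof of Lemma 4]{FS}. Thus, if $\lambda\in\Lc$, then $S(\lambda)$ and its inverse have opposite nonzero signs on every edge. By~\eqref{kkt}, this forces $\lambda<|\Sigma_e|$ and $(S(\lambda)^{-1})_e=\Sigma_e-\lambda\,\sign(\Sigma_e)$. The off-diagonal entries of the inverse are therefore the $p_{ij}(\lambda)$, and~\eqref{kkt} gives the stated inequalities. Conversely, under those inequalities the inverse of the rescaled completion satisfies~\eqref{kkt}.

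The criterion consists of $O(d^2)$ univariate polynomial inequalities of degree less than $d$, with coefficients of polynomial bit length. Such a system is solved in polynomial time by real root isolation~\cite{BPR}.
\end{proof}

\subsection{Evaluation of Formulas by the GL}

Once cycles are allowed, the agreement set can follow the sign of a polynomial of exponential degree.

\begin{definition}
A {\bf square formula} of depth $L\ge1$ is a rooted tree with the root at level $L$ and all leaves at level $0$. Each leaf carries a monomial $t^j$ with $j\ge0$. Each other node, called a gate, has at most two positive and at most two negative children, one level below it. Its value is the sum of the squares of the positive children minus the sum of the squares of the negative ones. The value of the root is denoted by $f(t)$.

The {\bf size} of the formula is the number of nodes plus the largest exponent $j_{\max}$. For an integer $M\ge2$, the formula is {\bf $M$-bounded} if all nodes have values in $[-M,M]$ whenever $t\in[0,1]$.
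\end{definition}

For a fixed $\epsilon\in(0,1)$, we consider two classes of instances:
\begin{itemize}
\item {\bf Class I:} $\|D^{-1/2}\Sigma D^{-1/2}-I\|_2\le\epsilon$, and $\supp(\Sigma_k)$ has treewidth at most $2$ and maximum degree at most $16$.
\item {\bf Class II:} $D=I$ and $\|\Sigma-I\|_2\le\epsilon$, and the treewidth and maximum degree of $\supp(\Sigma_k)$ are bounded by a suitable constant depending only on $\epsilon$.
\end{itemize}

\begin{theorem}\label{thm:sim}
Fix $\epsilon$ and one of the two classes. There are a finite set $\mathcal A\subset\mathbb Q$, an interval $\J$ and a continuous, strictly monotone map $t:\J\to[\frac14,\frac12]$ with the following property. Given an $M$-bounded square formula $f$, one can construct, in time polynomial in its size and $\log M$, an instance in the class with entries in $\mathcal A$ and a non-edge $uv$ of $\supp(\Sigma_k)$ such that:
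\begin{itemize}
\item[(a)] $\Lc\subseteq\J=[\sigma_{k+1},\sigma_k)$, and Conditions 1-i and 1-ii hold throughout $\J$.
\item[(b)] If $f(t(\lambda))\le-1/M$, then $\lambda\in\Lc$. If $f(t(\lambda))\ge1/M$, then $S(\lambda)_{uv}\ne0$, so $\lambda\notin\Lc$.
\item[(c)] In Class I, $S(\lambda)_{uv}\ge0$ on $\J$, and every other entry of $S(\lambda)$ above the diagonal has constant sign on $\J$ (possibly zero).
\end{itemize}
Each gate contributes $O(1)$ to the dimension $d$, and each leaf contributes $O(L\log M+j_{\max})$.
\end{theorem}

\noindent{\bf Sketch of the Proof:} The value of a node is stored in the correlation that the completion assigns to a non-adjacent pair of vertices. A small subgraph couples two such pairs. It is symmetric under a sign change of its input, so the input acts on the output through its square. Each gate uses two copies of this subgraph with each sign, which cancels the terms that do not depend on the inputs exactly, for every $\lambda$. Long paths supply very small inputs, so higher-order terms are negligible. Finally, the pair $uv$ is arranged to lie exactly on the boundary of~\eqref{kkt}, again for every $\lambda$, when the root value is zero. The sign of the root value then decides whether $uv$ is selected. The full proof is in the Appendix.

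\subsection{Hardness of Equivalence: Sparse Graphs}

A chain of squarings above the leaf $t^0$ produces the constant $1$ at any level. Hence the map $x\mapsto x^2-1^2-1^2$ can be iterated. Starting from the leaf $t^j$, the double-angle formula shows that $n\ge2$ iterations give
\begin{equation}\label{cheb}
2\cos\big(2^n\arcsin(t^j/2)\big).
\end{equation}
This formula is $2$-bounded and has $O(n^2)$ nodes and $2n+1$ leaves.

\begin{lemma}\label{lem:sat}
Fix an interval $J\subseteq[\frac14,\frac12]$ of positive length. From an instance of \textsc{3-Sat}, one can construct in polynomial time an integer $M$ and an $M$-bounded square formula $f$ of polynomial size with the following property. If the instance is satisfiable, then $f(t)\le-1$ for some $t\in J$. Otherwise, $f\ge1$ on $[0,1]$.
\end{lemma}

Combining Lemma~\ref{lem:sat} with Theorem~\ref{thm:sim} gives the main result.

\begin{theorem}\label{thm:hard}
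For every $\epsilon\in(0,1)$, \textsc{Equivalence} is NP-hard on Class I and on Class II. This remains true if the entries of $\Sigma$ are restricted to a fixed finite set and Conditions 1-i and 1-ii hold on all of $(\sigma_{k+1},\sigma_k)$. Under the same restrictions, deciding whether $(\sigma_{k+1},\sigma_k)\subseteq\Lc$ is coNP-hard.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:sat} with $J$ equal to the image under $t$ of the interior of $\J$, and then apply Theorem~\ref{thm:sim} to $f$. By (a) and (b), the set $\Lc$ is nonempty exactly when the \textsc{3-Sat} instance is satisfiable. If Theorem~\ref{thm:sim} is applied to $-f$ instead, then $\Lc$ contains $(\sigma_{k+1},\sigma_k)$ exactly when the instance is unsatisfiable.
\end{proof}

Theorems~\ref{thm:forest} and~\ref{thm:hard} locate the limit of efficient exact tests in terms of treewidth. In Theorem~\ref{thm:hard}, sign-consistency is guaranteed, and the difficulty lies in replacing Condition 1-iii with an exact requirement. The next result shows that sign-consistency is an obstacle as well.

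\begin{theorem}\label{thm:cond}
It is NP-hard to decide whether some $\lambda\in(\sigma_{k+1},\sigma_k)$ satisfies Conditions 1-i, 1-ii and 1-iii. This holds for entries in a fixed finite set and for graphs of treewidth at most $3$ and maximum degree at most $16$.
\end{theorem}

\begin{remark}
These results concern exact supports, as does the definition of equivalence. The root value in the construction is doubly exponentially small in $L$. There is therefore no conflict with the approximation bounds of~\cite{FS} or the solver of~\cite{ZFS}, and no hardness is claimed for agreement up to a numerical tolerance or at a single given $\lambda$. The reductions also use entries of equal magnitude, whereas~\cite{FS} assumes that the magnitudes are distinct. There is no tie at the threshold, so $\Sigma_k$ is unambiguous.
\end{remark}

\section{Case Study: An Oscillating Edge}\label{sec:case}

Take the formula~\eqref{cheb} with $j=1$, and apply Theorem~\ref{thm:sim} in Class I with $M=2$ and $L=n$. The resulting dimension is $d=O(n^2)$. As $\lambda$ crosses $\J$, the number $t(\lambda)$ sweeps a fixed interval, on which the formula alternates $\Omega(2^n)$ times between $2$ and $-2$. This proves the following.

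\begin{corollary}\label{cor:osc}
For infinitely many $d$, Class I contains an instance, with entries in a fixed finite set, whose agreement set has $2^{\Omega(\sqrt d)}$ connected components. On $(\sigma_{k+1},\sigma_k)$, the graph selected by the GL alternates between $\supp(\Sigma_k)$ and the same graph with one added edge.
\end{corollary}

The number of components does not depend on ties. The alternation is witnessed by finitely many values of $\lambda$, and the proof of Theorem~\ref{thm:sim} shows that the inequalities in~\eqref{kkt} are strict at each of them. Since $S(\lambda)$ is continuous in $\Sigma$, the same lower bound holds on an open set of covariance matrices. For acyclic graphs, by contrast, Theorem~\ref{thm:forest} gives the upper bound $O(d^3)$.

\section{Conclusions}\label{sec:con}

For acyclic graphs, the theory of Fattahi and Sojoudi yields an exact polynomial-time test for the equivalence of the GL and thresholding. Unless $\mathrm P=\mathrm{NP}$, no such test extends to treewidth two, even for sparse, well-conditioned and weakly correlated data of fixed precision. The reason is that the maximum-determinant completion on these graphs can carry out repeated squaring. We leave open the complexity of agreement at a single given $\lambda$, and whether hardness holds with unit variances and treewidth two simultaneously.

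\appendix
\section*{Appendix}

\subsection*{Properties of completions}

Let $W$ be the completion of values $z$ on $\Hc$, and let $S=W^{-1}$. Call $\Phi(z)=-\log\det W$ the \emph{energy}. The Hessian of $-\log\det$ is positive-definite, so the implicit function theorem shows that $W$ is analytic in $z$. Since $S$ vanishes off $\Hc$,
\begin{equation}\label{grad}
\partial\Phi/\partial z_e=-2S_e .
\end{equation}

We use the standard gluing rule~\cite[Chapter 5]{Lau}. Suppose that $\Hc$ is the union of two graphs that share only an edge $e$ and its two ends, and that both have completions. Then the completion on $\Hc$ extends both, and $W_{ab}=W_{a,e}W_{e,e}^{-1}W_{e,b}$ for $a$ and $b$ on opposite sides. In this formula, $e$ indexes a block of two rows or columns. On each edge other than $e$, the matrix $S$ agrees with the inverse completion of the side containing that edge. The energies satisfy
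\begin{equation}\label{glue}
\Phi=\Phi_1+\big(\Phi_2+\log(1-z_e^2)\big).
\end{equation}
We call the bracket the \emph{energy added} by the second graph. For a triangle with values $x,x'$ glued onto an edge with value $z$, it is
\begin{equation}\label{phi}
\varphi(z;x,x')=-\log\Big(1-\frac{x^2+x'^2-2xx'z}{1-z^2}\Big)=x^2+x'^2-2xx'z+(\text{terms of degree}\ge4).
\end{equation}

The next lemma is a fixed-point estimate of the kind used in~\cite{RWRY}. Let $P_{\Hc}$ be the map that keeps the diagonal and the entries on $\Hc$, and sets all other entries to zero.

\begin{lemma}\label{lem:small}
Let $R$ be the matrix of edge values on $\Hc$, with zero diagonal, and suppose that $\|R\|_1\le\tau\le\frac1{20}$. Then the completion exists, and
\[
\|W-(I+R)\|_1\le5\tau^2,\qquad\|S-(I-R)\|_1\le5\tau^2 .
\]
Moreover, if $S'$ is symmetric, $\supp(S')\subseteq\Hc$ and $\|S'-I\|_1\le\frac1{10}$, then $\|S-S'\|_1\le2\|P_{\Hc}(S'^{-1})-I-R\|_1$.
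\end{lemma}

\begin{proof}
On the ball $\|K\|_1\le\frac1{10}$, the map $Q(K)=\sum_{n\ge2}K^n$ is $\frac14$-Lipschitz and satisfies $\|Q(K)\|_1\le\frac{10}9\|K\|_1^2$. Hence $K\mapsto R-P_{\Hc}Q(K)$ is a contraction on the symmetric matrices with $\|K\|_1\le2\tau$. For its fixed point, $S=I-K$ is positive-definite and supported on $\Hc$, and its inverse is $I+R+Q(K)-P_{\Hc}Q(K)$. This gives the completion and both bounds. For the last claim, write $S'=I-K'$ and observe that $P_{\Hc}(S'^{-1})-I-R=K'-K+P_{\Hc}(Q(K')-Q(K))$.
\end{proof}

\subsection*{The construction}

Let $N$ be a power of two that is sufficiently large in terms of $\epsilon$. Put $\kappa=1/N$, $\Lambda=10^5$, and
\[
(m,\mu,V)=(2,\,1,\,N^2)\ \text{ for Class I},\qquad(m,\mu,V)=(2N,\,\kappa,\,1)\ \text{ for Class II}.
\]
In both cases,
\begin{equation}\label{id}
\kappa\sqrt V=\mu,\qquad \mu/V=m\kappa^2/2\in[\kappa^2,\kappa].
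\end{equation}
For $r\in[1,2]$, define
\[
\lambda=\mu(\Lambda+2-r),\qquad\rho=4\kappa+\mu r/V,\qquad\rho'=\kappa+\mu r/V,\qquad t=\rho'/\rho .
\]
Let $\J=[\mu\Lambda,\mu(\Lambda+1))$. Then $t\in[\frac14,\frac12]$, and $t$ is strictly monotone in $\lambda$.

The graph is assembled from three kinds of modules. They meet at ordered pairs of non-adjacent vertices, called \emph{ports}.

\begin{itemize}
\item {\bf Head.} Its vertices are $w_i,u_i,v_i$ for $1\le i\le m$, and its port is $(w_1,w_2)$. Let $H$ be a Hadamard matrix of order $m$ whose first row consists of ones. Define $\mathbf p,\mathbf q\in\mathbb R^m$ by
\[
(p_i,q_i)=\kappa\,(r+2,\ r+2)\ \text{ for odd }i,\qquad(p_i,q_i)=\kappa\,(r,\ -r-5)\ \text{ for even }i .
\]
For all $h$ and $i$, there is an edge $u_hw_i$ with value $H_{hi}p_i$ and an edge $v_hw_i$ with value $H_{hi}q_i$. Set $u=u_1$ and $v=v_1$.

\item {\bf Branch} with sign $s=\pm1$ and parameter $\theta$. It has an output port $(i,j)$, an input port $(i',j')$, three further vertices $h_0,h_1,h_2$, and the following edges:
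\[
\begin{array}{c|ccccccc}
\text{edge}&jj'&ih_0&h_0j'&ih_1&h_1i'&ih_2&h_2i'\\\hline
\text{value}&-s\theta&\theta&\rho&\theta&\rho&\theta&-\rho
\end{array}
\]

\item {\bf Path} for the monomial $t^j$. It joins the two vertices of its port and has $P$ edges, of which $j$ have value $\rho'$ and the rest have value $\rho$. The product of these values is $\delta t^j$, where $\delta=\rho^P\le2^{-P}$. The common length $P\ge\max\{2,j_{\max}\}$ is chosen later.
\end{itemize}

Assign the port of the head to the root of the formula. On the port of each gate, attach two positive and two negative branches by their output ports. Use $\theta=\kappa r$ at the root and $\theta=\rho$ at all other gates. Assign to each child the input port of its own branch of the matching sign, and call the unused input ports \emph{idle}. On the port of each leaf, attach the corresponding path.

Let $\G$ be the resulting graph and $z_e$ its edge values, so that $\kappa\le|z_e|\le7\kappa$. The union of the branches and paths is called the \emph{body}. Its maximum degree is at most $14$, and that of $\G$ is at most $2m+12$. With its ports added as edges, a branch becomes five triangles glued along edges once $ij'$ and $ii'$ are also added. Likewise, a path becomes a cycle, and the head has treewidth at most $m$. Gluing along an edge does not increase the larger treewidth, so $\G$ has treewidth at most $m$.

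Set $\Sigma_{ii}=1$ for $i\in\{w_1,\dots,w_m\}$ and $\Sigma_{ii}=V$ for the other vertices of $\G$. Define
\[
\Sigma_{ij}=\sign(z_{ij})\big(|z_{ij}|\sqrt{\Sigma_{ii}\Sigma_{jj}}+\lambda\big)\ \text{ for }ij\in\G,\qquad\Sigma_{uv}=\mu(2-\Lambda).
\]
By~\eqref{id}, these entries do not depend on $r$. Indeed, an edge at some $w_i$ has magnitude $\mu(\Lambda+c)$ with $c\in\{2,4,7\}$, and any other edge has magnitude $\mu(\Lambda+2)+c\kappa V$ with $c\in\{1,4\}$. Append two separate $2\times2$ blocks with diagonal entries $\sqrt V$ and off-diagonal entries $\mu(\Lambda+1)$ and $\mu\Lambda$, respectively. All remaining entries are zero. Thus the entries of $\Sigma$ lie in a finite set that depends only on $N$ and the class.

The off-diagonal entries of $D^{-1/2}\Sigma D^{-1/2}$ have magnitude at most $(\Lambda+8)\kappa$. Each of the two blocks formed by the edges of the head is $H$ times a diagonal matrix, and so has spectral norm $O(\sqrt m\,\kappa)=O(\sqrt\kappa)$. Outside these blocks, each row has at most $14$ nonzero off-diagonal entries. Hence $\|D^{-1/2}\Sigma D^{-1/2}-I\|_2\le\epsilon$ for large $N$, and in particular $\Sigma\succ0$.

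Let $k$ be the number of edges of $\G$ plus one. Then $[\sigma_{k+1},\sigma_k)=\J$, and $\supp(\Sigma_k)$ consists of $\G$ and the first appended pair. By~\eqref{kkt}, the GL treats each appended block separately, and it selects the pair exactly when $\lambda$ is smaller than its covariance. Therefore $\Lc\subseteq\J$, and on $\J$ the two methods agree on the appended blocks. We ignore these blocks from now on. For $\lambda\in\J$, the values of $\tilde\Sigma^{\rm res}$ on $\G$ are the $z_e$.

\subsection*{Analysis of the modules}

In the next three lemmas, ports are treated as edges with small variable values. All estimates are uniform in $r\in[1,2]$. Error terms in $\kappa$ have absolute constants. Error terms in $x$, $y$ and $\delta$ have constants that may depend on $N$, but not on $P$ or on the formula.

\begin{lemma}\label{lem:branch}
A branch with sign $s$, output value $y$ and input value $x$ adds the energy $\Psi(sy,x)$, where $\Psi$ is analytic near the origin and
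\[
\partial_x\Psi=x\big(\ell+O(|x|+|y|)\big),\qquad\partial_y\Psi=F(y)-x^2\big(\gamma+O(|x|+|y|)\big).
\]
Here $\ell$, $F$ and $\gamma$ depend only on $(\theta,\rho)$. They satisfy $\ell\ge2$ and $|F'(0)|\le\frac14$, and $\gamma$ is bounded below by a positive constant depending on $N$.
\end{lemma}

\begin{proof}
Give the pairs $ij'$ and $ii'$ the values $a$ and $b$. By~\eqref{glue} and the maximum-determinant property, the energy added for $s=1$ is
\[
\Psi(y,x)=\min_{a,b}\ \varphi(y;a,-\theta)+\varphi(a;\theta,\rho)+\varphi(a;b,x)+\varphi(b;\theta,\rho)+\varphi(b;\theta,-\rho).
\]
Changing $s$ has the same effect as changing the sign of $y$. The minimizers are entries of a completion, so they and $\Psi$ are jointly analytic in $(y,x,\theta,\rho)$ near zero. The sum is invariant under $(b,x)\mapsto(-b,-x)$. Hence $\Psi$ and $a$ are even in $x$, and $b$ is odd in $x$. This gives the form of the two derivatives, with $F(y)=\partial_y\Psi(y,0)$. Since $\Psi(y,0)=0$ when $\theta=\rho=0$, we have $|F'(0)|\le\frac14$ for large $N$.

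At $x=0$ we have $b=0$, and $a=a(y)$ is a critical point of the sum of the first two terms. By~\eqref{phi}, $a(y)=\theta\rho-\theta y$ up to terms of degree at least three in $(y,\theta,\rho)$. Since $\theta,\rho\in[\kappa,7\kappa]$, it follows for large $N$ that
\[
a(0)=\theta\rho+O(\kappa^3)>0,\qquad a'(0)=-\theta+O(\kappa^2)<0 .
\]
The last two terms add up to a constant plus $\eta b^2+O(b^4)$, where $\eta=2(\theta^2+\rho^2)+O(\kappa^4)>0$. The part of the sum that is quadratic in $(b,x)$ is therefore
\[
x^2+\frac{(b-ax)^2}{1-a^2}+\eta b^2 .
\]
Its minimum over $b$ is $\psi(a)x^2$, where $\psi(a)=(1+\eta)/(1+\eta-\eta a^2)$. The minimizer $a$ differs from the critical point $a(y)$ by $O(x^2)$, and this changes the sum by $O(x^4)$. Consequently,
\[
\Psi(y,x)=\Psi(y,0)+\psi(a(y))\,x^2+O(x^4).
\]
Thus $\ell=2\psi(a(0))\ge2$ and $\gamma=-\psi'(a(0))\,a'(0)>0$. The lower bound on $\gamma$ is uniform because $r$ ranges over a compact interval.
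\end{proof}

\begin{lemma}\label{lem:path}
Let $\Pi(y)$ be the energy added by the path for $t^j$ when its port has value $y$. For large $P$ and $|y|\le2\delta$, we have $\Pi'(y)=-2\delta t^j+O(\delta^2)$.
\end{lemma}

\begin{proof}
Let $e$ be the port, let $E$ be the adjacency matrix of the single edge $e$, and put $\zeta=\delta t^j$. Let $W_0$ be the completion on the path alone. Its entries are products along subpaths, so $(W_0)_e=\zeta$. Define $S'=W_0^{-1}+(\zeta-y)E$. By Lemma~\ref{lem:small}, $\|W_0\|_1\le2$ and $\|S'-I\|_1\le\frac1{10}$. Hence, in the norm $\|\cdot\|_1$,
\[
S'^{-1}=W_0-(\zeta-y)W_0EW_0+O(\delta^2).
\]
The matrix $W_0EW_0$ equals $1+\zeta^2$ on $e$, equals $2\zeta$ on the diagonal, and equals $\zeta(z+1/z)=O(\delta)$ on a path edge with value $z$. So $S'^{-1}$ has the prescribed entries on the cycle and on the diagonal, up to $O(\delta^2)$. Each column contains three such entries. By the last part of Lemma~\ref{lem:small}, the inverse completion on the cycle satisfies $S_e=\zeta-y+O(\delta^2)$. Now~\eqref{grad} and~\eqref{glue} give $\Pi'(y)=-2S_e-2y/(1-y^2)=-2\zeta+O(\delta^2)$.
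\end{proof}

\begin{lemma}\label{lem:head}
Let $W(y)$ and $\Phi_0(y)$ be the completion and the energy of the head when its port has value $y$. Then $\Phi_0'(0)=0$ and $\Phi_0''(0)\ge2$. For all sufficiently small $|y|$:
\begin{itemize}
\item[(i)] $W(y)$ and its inverse have opposite signs on every edge other than the port;
\item[(ii)] the entries of $W(y)$ between distinct $w_i$ are $O(y)$, and its entries on all other non-edges have magnitude at most $100\mu/V$;
\item[(iii)] $V\,W(y)_{uv}-(\Sigma_{uv}+\lambda)$ is $O(y)$ and has the sign of $y$.
\end{itemize}
\end{lemma}

\begin{proof}
Each of the $2m$ vertices $u_h,v_h$ has a vector $\mathbf z\in\mathbb R^m$ of edge values. Its Euclidean norm is $|\mathbf p|$ or $|\mathbf q|$, and $|\mathbf z|^2\le49m\kappa^2<\frac12$. Because the columns of $H$ are orthogonal, the matrix $B=\sum_{\mathbf z}\mathbf z\mathbf z^\top/(1-|\mathbf z|^2)$ is diagonal.

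Let $w_1,\dots,w_m$ be independent standard Gaussian variables. Let the vertex with vector $\mathbf z$ be $\mathbf z^\top\mathbf w$ plus independent Gaussian noise of variance $1-|\mathbf z|^2$. The inverse covariance matrix has the diagonal block $I+B$ on the $w_i$, the entries $-z_i/(1-|\mathbf z|^2)$ on the edges, and no other off-diagonal entries. The covariance matrix is therefore $W(0)$, and $\Phi_0'(0)=0$ by~\eqref{grad}. Its non-edge entries have magnitude at most $49m\kappa^2=98\mu/V$. Statements (i) and (ii) follow by analyticity.

For general $y$, the vertices $u_h,v_h$ are still conditionally independent given the $w_i$. Hence the block $I+X(y)$ of $W(y)$ on the $w_i$ minimizes
\[
-\log\det(I+X)-\sum_{\mathbf z}\log\big(1-\mathbf z^\top(I+X)^{-1}\mathbf z\big)
\]
over symmetric $X$ with zero diagonal and $X_{12}=y$, and the minimum is $\Phi_0(y)$. The linear part of this function vanishes. Its quadratic part is $Q_1+Q_2$, where
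\[
Q_1(X)=\tfrac12\|X\|_F^2+\mathrm{trace}(BX^2),\qquad Q_2(X)=\frac12\sum_{\mathbf z}\frac{(\mathbf z^\top X\mathbf z)^2}{(1-|\mathbf z|^2)^2}.
\]
So $X'(0)$ minimizes $Q_1+Q_2$ subject to $X_{12}=1$. Since $\Phi_0''(0)$ is twice this minimum, it is at least $2$.

Write $X'(0)=E+Y$, where $E$ is the adjacency matrix of the edge $12$ and $Y_{12}=0$. Since $B$ is diagonal, $Q_1(E+Y)=Q_1(E)+Q_1(Y)$. Comparison with the feasible point $E$ gives $\frac12\|Y\|_F^2\le Q_2(E)=O(m\kappa^4)$. As $m\le2/\kappa$, we obtain $|\mathbf p^\top Y\mathbf q|=O(m^{3/2}\kappa^4)=O(\kappa^{5/2})$. Finally, $W(y)_{uv}=\mathbf p^\top(I+X(y))^{-1}\mathbf q$. Therefore, by~\eqref{id},
\[
V\,W(0)_{uv}=\mu\big((r+2)^2-r(r+5)\big)=\mu(4-r)=\Sigma_{uv}+\lambda ,
\]
and
\[
W'(0)_{uv}=-(p_1q_2+p_2q_1)-\mathbf p^\top Y\mathbf q=5(r+2)\kappa^2+O(\kappa^{5/2})>0 .
\]
This proves (iii).
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:sim}}

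Fix $\lambda\in\J$. Throughout, $P$ is larger than a constant depending on $N$.

\medskip\noindent\emph{Step 1: the completion on $\G$.} Give the port of each node $g$ a value $y_g\in[-2\delta,2\delta]$, and give the idle ports the value $0$. By~\eqref{glue}, the energy of $\G$ with all ports added is the sum of $\Phi_0$, one term $\Psi$ for each branch, and one term $\Pi$ for each path. Suppose that its derivative in every port value vanishes. Then, by~\eqref{grad}, the glued matrix is the completion on $\G$ itself.

For idle ports, the derivative vanishes by Lemma~\ref{lem:branch}. For the port of a node $g$, the module above it contributes $y_g(\ell+O(\delta))$, where $\ell\ge2$ (at the root, $\ell=\Phi_0''(0)$). If $g$ is a gate, the terms $F$ of the four branches below it contribute $2F(y_g)-2F(-y_g)=y_g(4F'(0)+O(\delta))$. The equations are thus
\begin{align}
y_g\big(\ell+O(\delta)\big)&=2\delta t^j+O(\delta^2)&&\text{for a leaf carrying }t^j,\label{eqleaf}\\
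y_g\big(\ell+4F'(0)+O(\delta)\big)&=\sum_{g'}s_{g'}\,y_{g'}^2\big(\gamma+O(\delta)\big)&&\text{for a gate},\label{eqgate}
\end{align}
where $g'$ runs over the children of $g$ and $s_{g'}$ is the sign of $g'$. For fixed $\lambda$, the numbers $\ell$, $F'(0)$ and $\gamma$ depend only on the level of $g$, and $\ell+4F'(0)\ge1$. All error terms are continuous in the port values.

Dividing by the brackets on the left turns the system into a fixed-point equation for a continuous map of the cube $|y_g|\le2\delta$ into itself. Brouwer's theorem provides a solution. Let $W$ be the resulting completion on $\G$, let $S=W^{-1}$, and let $y_*$ be the value of the root port.

\medskip\noindent\emph{Step 2: the sign of $y_*$.} Define positive scales by
\[
\omega_0=\frac{2\delta}{\ell},\qquad\omega_l=\frac{\gamma\,\omega_{l-1}^2}{\ell+4F'(0)}\quad(1\le l\le L),
\]
using in each case the constants of that level. Put $\hat y_g=y_g/\omega_l$ for a node at level $l$. Then~\eqref{eqleaf} and~\eqref{eqgate} become
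\[
\hat y_g=t^j+\xi_g,\qquad\hat y_g=\sum_{g'}s_{g'}\,\hat y_{g'}^2\,(1+\xi_{gg'}),
\]
where every $|\xi|$ is at most $C\delta$ for a constant $C$ depending only on $N$.

Let $e_l$ be the largest absolute difference at level $l$ between $\hat y_g$ and the exact value of $g$ at $t(\lambda)$. Then $e_0\le C\delta$, and $e_l\le12Me_{l-1}+16M^2C\delta$ whenever $e_{l-1}\le1$. Choose $P=O(L\log M+j_{\max})$ such that $C2^{-P}(28M^2)^L<1/M$. By induction, $e_l\le C\delta(28M^2)^l$, so $e_L<1/M$. Hence
\begin{equation}\label{signy}
\sign(y_*)=\sign f(t(\lambda))\qquad\text{whenever }|f(t(\lambda))|\ge1/M .
\end{equation}
This choice of $P$ also gives the stated dimension and running time.

\medskip\noindent\emph{Step 3: the optimality conditions.} Apply Lemma~\ref{lem:small} to the body, with its ports added, and with $\tau=120\kappa$. Then $5\tau^2=72000\kappa^2<\kappa$. So $S_ez_e<0$ on every edge of the body, and $|W_{ij}|\le5\tau^2+2\delta<\Lambda\kappa^2$ on its non-edges. Lemma~\ref{lem:head} covers the pairs inside the head. For a pair separated by $\{w_1,w_2\}$, the gluing rule gives $|W_{ij}|\le3(8\kappa)^2$. Thus Conditions 1-i and 1-ii hold, which completes the proof of (a). By~\eqref{id}, every non-edge $ij$ of $\G$ satisfies
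\[
\sqrt{\Sigma_{ii}\Sigma_{jj}}\,|W_{ij}|\le V|W_{ij}|<\mu\Lambda\le\lambda .
\]

Since $\Sigma$ vanishes on all non-edges other than $uv$, the matrix $\hat S=D^{-1/2}SD^{-1/2}$ satisfies~\eqref{kkt} at every pair except possibly $uv$. It is therefore the unique solution of the GL with the additional constraint $S_{uv}=0$. By Lemma~\ref{lem:head}(iii), the condition at $uv$ holds if and only if $y_*\le0$. If it holds, then $S(\lambda)=\hat S$ and $\lambda\in\Lc$. If it fails, then $S(\lambda)\ne\hat S$, and so $S(\lambda)_{uv}\ne0$. Together with~\eqref{signy}, this proves (b).

\medskip\noindent\emph{Step 4: the second sign pattern.} Consider Class I and suppose that $y_*>0$. Add to $\G$ the edge $uv$ with value $(\Sigma_{uv}+\lambda)/V=(4-r)\kappa^2$. The new graph has maximum degree at most $16$, so Lemma~\ref{lem:small} applies to all of it with $\tau=120\kappa$. Let $\bar W$ be its completion and $\bar S=\bar W^{-1}$. As in Step 3, $\bar S_ez_e<0$ on $\G$ and $V|\bar W_{ij}|<\lambda$ on the non-edges. Strict convexity of $-\log\det$ gives
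\begin{equation}\label{mono}
0>\mathrm{trace}\big((\bar S-S)(\bar W-W)\big)=2\bar S_{uv}\,(\bar W_{uv}-W_{uv}).
\end{equation}
Since $W_{uv}>\bar W_{uv}$, we get $\bar S_{uv}>0$. Hence $D^{-1/2}\bar SD^{-1/2}$ satisfies~\eqref{kkt} and equals $S(\lambda)$. This proves (c). \hfill$\blacksquare$

\subsection*{Proof of Lemma~\ref{lem:sat}}

Let the instance have $\nu$ variables. By repeating clauses, assume that it has $2^h$ clauses. The constants
\[
2=1^2+1^2,\quad4=2^2,\quad8=2^2+2^2,\quad16=4^2,\quad32=4^2+4^2,\quad1088=32^2+8^2
\]
can be produced at any level $l\ge4$ with $O(l)$ nodes.

Put $\Theta_i(t)=2^n\arcsin(t^{5i}/2)$ for $1\le i\le\nu$. On $J$ we have $\Theta_\nu'\ge2^{n-1}4^{-5\nu}$. We can therefore choose $n=10\nu+O(1)$ such that $\Theta_\nu$ increases by at least $2\pi$ on $J$. By~\eqref{cheb}, both $4\cos^2\Theta_i$ and $4\sin^2\Theta_i=2^2-(2\cos\Theta_i)^2$ are available at level $n+1$. They represent variable $i$ and its negation, respectively. Each occurrence of a literal uses a separate copy.

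For a clause whose literals have the values $l_1,l_2,l_3\in[0,4]$, form the gate
\[
c=32^2+16^2-(l_1^2+l_2^2)^2-(l_3^2)^2\in[0,1280].
\]
If all three values are at most $2$, then $c\ge1200$. If one of them is at least $3.8$, then $c\le1072$.

Let $\Gamma(c_1,\dots,c_{2^h})$ be obtained by squaring each argument three times and combining the results in a complete binary tree of gates $x^2+x'^2$. On nonnegative arguments, $\Gamma$ is increasing and is at least $(\max_ic_i^8)^{2^h}$. Moreover, $\Gamma(c,\dots,c)=\frac12(2c^8)^{2^h}$. Define
\[
f=\Gamma(c_1,\dots,c_{2^h})^2-\Gamma(1088,\dots,1088)^2 ,
\]
where $c_1,\dots,c_{2^h}$ are the clause gates. This is a square formula of polynomial size, and it is $M$-bounded with $\log M=O(2^h)$.

Suppose that the instance is unsatisfiable, and let $t\in[0,1]$. Declare variable $i$ true if $\cos^2\Theta_i(t)\ge\frac12$, and false otherwise. Every false literal then has value at most $2$, so some clause has $c\ge1200$. Since $1200^8>2\cdot1088^8$, we get $\Gamma(c_1,\dots,c_{2^h})\ge2\,\Gamma(1088,\dots,1088)$, and hence $f(t)\ge1$.

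Now fix a satisfying assignment. Differentiation shows that, on $J$,
\[
\Theta_i'/\Theta_{i+1}'\ge\tfrac{i}{i+1}\,t^{-5}\ge16 .
\]
Choose a subinterval of $J$ on which $\Theta_\nu$ sweeps a window of length $\frac25$. Center the window at a multiple of $\pi$ if variable $\nu$ is true, and at an odd multiple of $\pi/2$ otherwise. On this subinterval, $\Theta_{\nu-1}$ increases by at least $\frac{32}5>2\pi$, so the step can be repeated for the variables $\nu-1,\dots,1$. At any point $t$ of the last subinterval, every true literal has value at least $4\cos^2(\frac15)>3.8$. Thus every clause has $c\le1072$. Since $\Gamma(1072,\dots,1072)$ is an integer smaller than $\Gamma(1088,\dots,1088)$, we conclude that $f(t)\le-1$. \hfill$\blacksquare$

\subsection*{Proof of Theorem~\ref{thm:cond}}

Use the construction for Class I, with the changes
\[
\mathbf p=\kappa\,(r+2,\ r+1),\qquad\mathbf q=\kappa\,(r,\ -r),\qquad\Sigma_{uv}=\Lambda+2 ,
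\]
and increase $k$ by one. The pair $uv$ is now an edge of $\supp(\Sigma_k)$. This graph has treewidth at most $3$ and maximum degree at most $16$, and the interval $\J$ is unchanged. In the proof of Lemma~\ref{lem:head}, we have $Y=0$ because $m=2$, and the last two displays become
\[
V\,W(0)_{uv}=r=\Sigma_{uv}-\lambda,\qquad W'(0)_{uv}=r\kappa^2>0 .
\]
Steps 1 and 2 above are unaffected.

Let $\bar W$ be the completion on $\G$ together with the edge $uv$ of value $r\kappa^2$, and let $\bar S=\bar W^{-1}$. This is the completion in Condition 1-i. As in Step 4, it exists and $\bar S_ez_e<0$ on $\G$. If $y_*\ne0$, then~\eqref{mono} shows that $\bar S_{uv}$ has the sign of $W_{uv}-\bar W_{uv}$, which is the sign of $y_*$. If $y_*=0$, then $\bar W=W$ and $\bar S_{uv}=0$. Hence Condition 1-ii holds exactly when $y_*<0$.

All normalized residues have magnitude at most $7\kappa$, so Lemma~\ref{lem:small} gives $\beta\le\Lambda\kappa^2$. The right side of Condition 1-iii is at least $\Lambda\kappa^2$ for each non-edge with $\Sigma_{ij}=0$. The only other non-edge is the second appended pair, for which it equals $(\lambda-\Lambda)\kappa$. For large $N$, Condition 1-iii therefore holds on $[\Lambda+\frac12,\Lambda+1)$.

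Take $f$ from Lemma~\ref{lem:sat}, with $J$ the image of this interval under $t$. If the \textsc{3-Sat} instance is satisfiable, then by~\eqref{signy} all three conditions hold at some $\lambda$ in this interval. Otherwise, Condition 1-ii fails on all of $\J$. \hfill$\blacksquare$

\end{document}
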